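\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Cp}{C_{\mathrm{pair}}}
\newcommand{\Cr}{C_{\mathrm{rand}}}

\begin{document}
\title{Pair or Randomize:\\ The Limits of Data-Driven Context-Aware Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generative adversarial privacy (GAP) proposes to sanitize a dataset using only the dataset itself, and yet to hide a private variable from a maximum a posteriori (MAP) adversary who knows the true distribution. For a binary private variable, we determine the least distortion at which any procedure can give this guarantee without distributional assumptions. Every such procedure on $n$ records is matched by a combination of three operations: releasing a record unchanged; merging it with another record of the opposite private value; and passing it through a locally differentially private randomizer with $\epsilon\approx 2\ln n$. Conversely, every such combination can be made safe for all distributions. The two bounds hold for every source and every bounded distortion measure, and they agree up to an additive slack $\eta$ and $\mathrm{poly}(1/\eta)$ factors in $n$. They yield single-letter formulas for memoryless sources. For an $m$-dimensional Gaussian mixture and $n=e^{\rho m}$, forcing error probability $\beta$ costs $\beta\min\{1-\sqrt{1-e^{-2\rho}},\,2e^{-4\rho}\}$ more per coordinate than with known statistics. So pairing is optimal below a critical rate and randomization above it. We also show that minimum-cost matching on about $n^2$ records is as good as any learning procedure on $n$ records, and that for exactly perfect privacy only pairing is of use.

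\textbf{Keywords-} Generative Adversarial Privacy; Information Theoretic Privacy; Distribution-Free Guarantees; Local Differential Privacy; Microaggregation; Optimal Transport
\end{abstract}

\section{Introduction}

A hospital or an electric utility holds a table with one row per individual. Each row has public measurements $X$ and a private attribute $Y$ that is correlated with them. The data holder wants to publish an accurate version $\hat X$ of the measurements from which $Y$ cannot be guessed. Existing approaches differ mainly in what they require the holder to know.

{\bf Approaches that need no statistics.}
Anonymization methods replace small groups of records by a common representative \cite{micro}, and may require each group to contain different private values \cite{ldiv}. Local differential privacy (LDP) randomizes each record so that no output is more than $e^\epsilon$ times as likely under one input as under another \cite{ldp}. Neither needs a model of the data. Both remove much information that is unrelated to $Y$.

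{\bf Context-aware privacy.}
Information theoretic privacy designs the mechanism for the joint law of $(X,Y)$ \cite{yamamoto,calmon,sankar}. It removes only what is informative about $Y$, and can be far more accurate. However, the holder must know the law.

{\bf Data-driven privacy.}
Huang, Kairouz, Chen, Sankar, and Rajagopal \cite{gap} introduced GAP to obtain the benefits of both. A privatizer is trained against a classifier on the table to be published. It is then judged against a MAP adversary who knows the true law. On scalar binary and Gaussian mixture data, their learned mechanisms come close to mechanisms optimized with known statistics. This raises a basic question. If the holder is to guarantee privacy against that adversary, whatever the law turns out to be, how much of the context-aware gain can $n$ records deliver, and by what method?

\subsection{Our Contributions}
We answer this question in the setting of the theorems of \cite{gap}: a binary private variable and $0$-$1$ loss. The public variable is arbitrary. So is the procedure, which may train any model, keep it secret, and combine records in any way.

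Let $D_n(P,\beta)$ be the least distortion on the source $P$ among procedures that force error probability $\beta$ on \emph{every} source with the same prior on $Y$. We define a one-record optimization problem $\Gamma_P(\beta;a,b)$. In it a record is released, or merged with a partner that can be found among about $a$ samples, or randomized with likelihood ratio at most $b$. Our main result (Theorems \ref{thm:converse} and \ref{thm:achieve}) is that, for every $P$ and every distortion bounded by one,
\begin{equation}\label{eq:main}
\Gamma_P\big(\beta-\eta;\,2n,\,C_\eta n^2\big)\;\le\; D_n(P,\beta)\;\le\;\Gamma_P\big(\beta+7\eta;\,n/C_\eta,\,n^2/C_\eta\big)+9\eta
\end{equation}
for all $n\ge C_\eta$. Here $C_\eta=\mathrm{poly}(1/\eta)$ does not depend on $P$, the alphabet, or the dimension. Thus data-driven privacy reduces to a combination of the two approaches that it was meant to replace. Knowledge of the context helps only in choosing the combination. We obtain the following further results.
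\begin{itemize}
\item Minimum-cost bipartite matching on $\mathrm{poly}(1/\eta)\,n^2$ records performs within $O(\eta)$ of any procedure on $n$ records, on all sources at once. The exponent $2$ is sharp.
\item With a uniform prior and exactly perfect privacy, matching is optimal up to a constant factor in $n$ and an additive $O(n^{-1/2})$.
\item For high-dimensional versions of both data models of \cite{gap}, we find the limit of $D_n$ at every exponential rate of $n$. For a Gaussian mixture with means $\pm\mu$, identity covariance, and equal priors, perfect privacy with known statistics costs squared error at most $|\mu|^2$. If $|\mu|$ is bounded and $n$ is subexponential in the dimension $m$, a near-perfect guarantee for all distributions costs about $m/2$.
\end{itemize}

\subsection{Related Work}
Diaz et al.\ \cite{diaz} bound the gap between empirical and true privacy on finite alphabets. Kairouz et al.\ \cite{fur} extend GAP to fair representations and to multidimensional Gaussian mixtures. The closest work concerns certificates for encoders. Gitiaux and Rangwala \cite{gitiaux} relate the accuracy of a certificate to the encoder's $\chi^2$ mutual information, with a lower bound for deterministic encoders. FARE \cite{fare} gives distribution-free certificates for encoders with few outputs. Luo et al.\ \cite{frg} give guarantees assuming access to an optimal adversary, and \cite{labels} proves a label lower bound for prior-free erasers that remove dimensions. These works study a map applied to one record at a time. We optimize over all maps from tables to tables and obtain the optimum for each source. The larger class matters, since the optimal procedure often mixes records.

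Our tools have several origins. Replacing a distribution by a large sample from it is a standard source of impossibility results \cite{arora,barber}. The same birthday bound gives the limit of $2\ln n$ on certified mutual information due to McAllester and Stratos \cite{mcallester}. Our test is a kernel form of the collision test \cite{gr}. Moving two groups to common midpoints, possibly for a random part of the data only, is the repair method of \cite{feldman,gordaliza}. The function $\Cp$ below, including its Gaussian form, is the information constrained transport cost studied by Bai, Wu, and \"Ozg\"ur \cite{bai}. The main new step is a coupling of two executions of an arbitrary procedure, which shows that pairing and bounded randomization account for all of its privacy.

\subsection{Outline}
Section \ref{sec:model} presents the model and Section \ref{sec:general} the general results. Sections \ref{sec:binary} and \ref{sec:gaussian} treat the binary and Gaussian mixture models. Section \ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

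\section{Data-Driven Privacy Model}\label{sec:model}
A record is $W=(X,Y)\in\X\times\{0,1\}$, where $\X$ is a standard Borel space. We call $Y$ the label. For a law $P$ of $W$, write $P_y(dx)=P(dx,y)$, $p_y=P(Y=y)$, $\bar P_y=P_y/p_y$, and $p_*=\min\{p_0,p_1\}$. The same notation applies to a law $Q$. For measures, $|\nu|$ is the total mass, $\|\nu-\nu'\|$ is the $L^1$ distance, and $\nu\wedge\nu'$ is the largest measure below both. Information is measured in nats.

The distortion $d(\hat x,x)\ge0$ is measurable, with $d(x,x)=0$. The cost of merging two records is
\[
c(x_0,x_1)=\min_{z\in\X}\,[d(z,x_0)+d(z,x_1)].
\]
We assume that a measurable minimizer exists, as it does for Hamming and squared error, and call it the \emph{midpoint}. If $d\le1$, then $c\le1$.

\subsection{Formulation}
A \emph{publisher} $M$ is a randomized map from a table $(W_1,\dots,W_n)$ to a release $\hat X^n\in\X^n$. When the records are i.i.d.\ from $Q$, define
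\[
\dist(M,Q)=\frac1n\sum_{i=1}^n\E\, d(\hat X_i,X_i),\qquad
\err(M,Q)=\frac1n\sum_{i=1}^n\inf_{h}\Pr\big(h(\hat X^n)\ne Y_i\big).
\]
The infimum is attained by the MAP adversary, who knows $Q$ and $M$ and sees the entire release.

Fix the prior $(p_0,p_1)$ and $0<\beta\le p_*$. We call $M$ \emph{$\beta$-sound} if $\err(M,Q)\ge\beta$ for every $Q$ with this prior, and we set
\[
D_n(P,\beta)=\inf\{\dist(M,P): M\text{ is $\beta$-sound}\}.
\]
The publisher may be designed for $P$. It need only remain private if $P$ is wrong. A lower bound on $D_n(P,\beta)$ therefore applies to every sound learning algorithm, however well its inductive bias fits the data. Our constructions will also cover an unknown prior and an unknown $P$.

\subsection{Known Statistics}
Let $\gamma(dz|x,y)$ be a kernel of mass at most one, and put $\nu_y(dz)=\int\gamma(dz|x,y)P_y(dx)$. The outputs of $\gamma$ contribute $|\nu_0\wedge\nu_1|$ to the error of the MAP rule. Disintegrate $P_y(dx)\gamma(dz|x,y)=\nu_y(dz)B_y(dx|z)$ and define
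\begin{equation}\label{eq:glue}
\kappa(dx_0,dx_1,dz)=(\nu_0\wedge\nu_1)(dz)\,B_0(dx_0|z)\,B_1(dx_1|z).
\end{equation}
The $(x_y,z)$-marginal of $\kappa$ is at most $P_y(dx)\gamma(dz|x,y)$. Hence
\begin{equation}\label{eq:gluecost}
|\kappa|=|\nu_0\wedge\nu_1|,\qquad
\int c\,d\kappa\le\int[d(z,x_0)+d(z,x_1)]\,d\kappa\le\iint d(z,x)\,\gamma(dz|w)P(dw).
\end{equation}
It follows that if privacy is required under $P$ alone, the least distortion is the partial transport cost
\[
D_\infty(P,\beta)=\inf\Big\{\int c\,d\pi:\ |\pi|\ge\beta,\ \pi_0\le P_0,\ \pi_1\le P_1\Big\},
\]
where $\pi_0,\pi_1$ are the marginals of the measure $\pi$ on $\X\times\X$. For the lower bound, apply \eqref{eq:gluecost} to the kernel from a random row to its release. For the upper bound, let each record, with probability $d\pi_y/dP_y$, draw a synthetic partner from $\pi$ and publish the midpoint.

\subsection{Pairing and Randomization}
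A synthetic partner hides a record only if the model is right. The next definition describes two ways to avoid trusting the model.

\begin{Definition}\label{def:plan}
An $(a,b)$-\emph{plan} for $P$ consists of
\begin{itemize}
\item a \emph{randomizer}: a kernel $\gamma$ of mass at most one with $\gamma(\cdot|w)\le b\lambda$ for all $w$, for some probability measure $\lambda$ on $\X$;
\item a \emph{pairing}: a measure $\pi\le a\,P_0\otimes P_1$ with $\pi_y(dx)\le(1-|\gamma(\cdot|x,y)|)\,P_y(dx)$ for $y=0,1$.
\end{itemize}
Its \emph{value} is $|\nu_0\wedge\nu_1|+|\pi|$. Its \emph{cost} is $\iint d(z,x)\,\gamma(dz|w)P(dw)+\int c\,d\pi$. We write $\Gamma_P(\beta;a,b)$ for the infimum of the cost over $(a,b)$-plans of value at least $\beta$, with $\inf\emptyset=\infty$.
\end{Definition}

Mass used by neither part is released unchanged. The bound on $\pi$ allows partners to be found among the real records. The bound on $\gamma$ is a form of LDP. Indeed, fill the missing mass of $\gamma$ with $\lambda$, and mix in $\lambda$ with weight $\eta$. The result is $\epsilon$-LDP with $e^\epsilon=(b+1)/\eta$. An $\epsilon$ of order $\ln n$ gives little privacy by itself. The privacy comes from the overlap of $\nu_0$ and $\nu_1$, and the bound makes that overlap testable.

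\section{General Data Model}\label{sec:general}

\subsection{Every Sound Publisher Contains a Plan}
\begin{Theorem}\label{thm:converse}
Let $M$ be a $\beta$-sound publisher on $n$ records, and let $0<\eta<\beta$. For every $P$ with the given prior, there is a $(2n,\,6n^2/\eta^2)$-plan of value at least $\beta-\eta$ and cost at most $\dist(M,P)$. The plan does not depend on $d$, which need not be bounded.
\end{Theorem}

\textit{Proof sketch:} The proof is in Appendix \ref{app:converse}. Draw a population of about $n^2/\eta$ individuals from $P$. The publisher can hardly tell a table from this population from a table from $P$, so it must be private on the population. Hence we can couple two executions that give the same output in a random row, one with label $0$ in that row and one with label $1$. Each execution has its own target individual. If either target appears in the other table, the two form a pair of real records. Otherwise each target is absent from an execution that produced the output. The output then cannot carry much more than $2\ln n$ nats about either of them.

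\textit{Remark:} The proof uses soundness only for distributions with at most $3n^2/\eta$ atoms, and only against adversaries who look at a single row.

\subsection{Every Plan Can Be Made Sound}
Given a kernel $\gamma$ and $t\in[0,\frac12]$, define the publisher $M_{\gamma,t}$ as follows.
\begin{enumerate}
\item Independently for each record $w$, with probability $|\gamma(\cdot|w)|$, publish a draw from the normalized measure $\gamma(\cdot|w)$. The remaining records form the \emph{pool}. Let $n_y$ of them have label $y$.
\item Put $K=\min\{\lfloor tn\rfloor,n_0,n_1\}$. Choose $K$ disjoint pairs of pool records with opposite labels so as to minimize the total cost $c$, breaking ties uniformly. Publish the midpoint of each pair in both of its rows.
\item Publish the rest of the pool unchanged.
\end{enumerate}
The \emph{matching publisher} $M_{0,t}$ uses no model and solves a single assignment problem.

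\begin{Lemma}\label{lem:basic}
Let $d\le1$ and $0<\eta\le1$. Write $\nu_y^Q$ for the measure $\nu_y$ computed under $Q$.
\begin{enumerate}
\item[(a)] For every $Q$, $\err(M_{\gamma,t},Q)\ge|\nu_0^Q\wedge\nu_1^Q|+\min\{t,\,q_0-|\nu_0^Q|,\,q_1-|\nu_1^Q|\}-2/\sqrt n$.
\item[(b)] If $(\gamma,\pi)$ is an $(a,b)$-plan for $P$ with $|\pi|=t$ and $a\le\eta^4n$, then $\dist(M_{\gamma,t},P)$ exceeds its cost by at most $2\eta+2/\sqrt n$.
\item[(c)] For all $P,P'$, $\dist(M_{\gamma,t},P')\le\dist(M_{\gamma,t},P)+\|P-P'\|$.
\end{enumerate}
\end{Lemma}

Pairs therefore give privacy under every source. A randomizer must first be checked on held-out records. About $\sqrt b$ records suffice, and they can also select among many candidate models.

\begin{Theorem}\label{thm:achieve}
Let $d\le1$, $0<\beta\le\frac12$, and $0<\eta\le\frac14$. Let $\mathcal P$ be a finite set of sources, and put
\[
s=\ln\frac{2|\mathcal P|}{\eta},\qquad a=\frac{\eta^4n}{2},\qquad b=\Big(\frac{\eta^3n}{5000\,s}\Big)^2 .
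\]
If $b\ge1$, there is a single publisher $M$ such that
\begin{align*}
\err(M,Q)&\ge\min\{\beta,q_*\}-7\eta&&\text{for every source }Q,\\
\dist(M,P)&\le\Gamma_P(\beta;a,b)+9\eta&&\text{for every }P\in\mathcal P .
\end{align*}
\end{Theorem}

Lemma \ref{lem:basic} and Theorem \ref{thm:achieve} are proved in Appendix \ref{app:achieve}. Taking $\mathcal P=\{P\}$ and level $\beta+7\eta$ gives the upper bound in \eqref{eq:main}. (If $\beta+7\eta>p_*$, that bound is infinite.)

\textit{Remark:} Theorem \ref{thm:achieve} extends to any class that splits into $|\mathcal P|$ cells of $L^1$ diameter $\eta/n$, with $11\eta$ in place of $9\eta$. Represent each cell by a member whose $\Gamma$ is within $\eta$ of the infimum over the cell, and note that $\dist(M,\cdot)$ varies by at most $\eta$ on a cell. So the holder may learn the source within a class with $\ln|\mathcal P|=n^{o(1)}$ and still have $b=n^{2-o(1)}$. Privacy holds outside the class too.

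The next result limits what models and training can gain over matching.

\begin{Corollary}\label{cor:square}
Let $d\le1$, $0<2\eta<\beta$, and $N\ge8n^2/\eta^7$. On $N$ records, $M_{0,\beta-2\eta}$ has error at least $\min\{\beta,q_*\}-3\eta$ on every $Q$. Its distortion is at most $D_n(P,\beta)+3\eta$ on every $P$ with $p_*\ge\beta$.
\end{Corollary}
\begin{proof}
Take the plan that Theorem \ref{thm:converse} gives for a $\beta$-sound publisher, with $b=6n^2/\eta^2$. Let $g_y(\cdot|x)\le b$ and $v_y$ be the $\lambda$-densities of $\gamma(\cdot|x,y)$ and $\nu_y$. The measure $\kappa$ in \eqref{eq:glue} has density
\[
\frac{g_0(z|x_0)\,g_1(z|x_1)}{\max\{v_0(z),v_1(z)\}}
\]
with respect to $P_0\otimes P_1\otimes\lambda$. Discard the part where the denominator is below $\eta$, which has mass at most $\eta$. The $(x_0,x_1)$-marginal of the rest is at most $(b/\eta)P_0\otimes P_1$. Add it to $\pi$ and drop $\gamma$. By \eqref{eq:gluecost}, this is an $(8n^2/\eta^3,0)$-plan of value at least $\beta-2\eta$ and no greater cost. Scale it to that value and apply Lemma \ref{lem:basic}(a),(b).
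\end{proof}

\subsection{Perfect Privacy}
A test can fail, so randomization relies on a little slack in privacy. Without slack, only pairing is left. For independent samples $\xi_{y,i}\sim\bar P_y$, define the expected matching cost
\[
\Psi_k(P)=\E\min_{\sigma}\frac1k\sum_{i=1}^k c(\xi_{0,i},\xi_{1,\sigma(i)}),
\]
where $\sigma$ ranges over permutations of $\{1,\dots,k\}$.

\begin{Theorem}\label{thm:perfect}
Let $p_0=p_1=\frac12$. Then $D_n(P,\frac12)\ge\frac12\Psi_n(P)\ge\Gamma_P(\frac12;2n,0)$. If $d\le1$, then also
\[
D_n(P,\tfrac12)\le\tfrac12\Psi_{\lceil n/4\rceil}(P)+2/\sqrt n,
\]
and one publisher attains this bound for all $P$.
\end{Theorem}
The proof is in Appendix \ref{app:perfect}.

\section{Binary Data Model}\label{sec:binary}
We now let each record be a long sequence, such as a meter trace, with a single private label. Let $\mathcal A$ be a finite alphabet, $\X=\mathcal A^m$, and $\bar P_y=R_y^{\otimes m}$. Let $d$ be the average over coordinates of a distortion $d_1\le1$. Over laws of $(U_0,U_1,V)\in\mathcal A^3$ with $U_y\sim R_y$, define
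\begin{align*}
\Cp(r)&=\min\{\E[d_1(V,U_0)+d_1(V,U_1)]:\ I(U_0;U_1)\le r\},\\
\Cr(r)&=\min\{\E[d_1(V,U_0)+d_1(V,U_1)]:\ I(U_0;V)\le r,\ I(U_1;V)\le r\}.
\end{align*}
In this section and the next, the prior is fixed and limits are taken as
\begin{equation}\label{eq:regime}
m\to\infty,\qquad n\to\infty,\qquad \frac{\ln n}{m}\to\rho\in[0,\infty).
\end{equation}

\begin{Theorem}\label{thm:binary}
For $0<\beta<p_*$, we have $D_n(P,\beta)\to\beta\min\{\Cp(\rho),\,\Cr(2\rho)\}$.
\end{Theorem}
The proof is in Appendix \ref{app:product}.

Consider the binary model with Hamming distortion and a uniform prior, in which each coordinate of $X$ is $Y$ flipped independently with probability $\theta\le\frac12$. With known statistics, distortion $\beta(1-2\theta)$ suffices. On the other hand, $\Cp(0)=\theta^2+(1-\theta)^2$ and $\Cr(0)=1$. So with subexponentially many records the optimum is $\beta(\theta^2+(1-\theta)^2)$, which is the cost of pairing records at random.

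\textit{Remark:} The exponent $2$ in Corollary \ref{cor:square} cannot be lowered. For $\theta=\frac12$ we have $\Cr(\ln2)=0$, so $2^{m/2}$ records allow vanishing distortion. The pairs chosen by a matching publisher on $N$ records form an $(N,0)$-plan, and $\Cp(r)>0$ for $r<\ln2$. By the lower bound for pairings in Appendix \ref{app:product}, matching needs $2^{m-o(m)}$ records.

One might instead require soundness only for sources with a small generator. Under a standard assumption, this does not help an efficient publisher. Pseudorandomness was used to a similar end for GANs in \cite{chen}.

\begin{Proposition}\label{prop:prg}
In the binary model above, let $\theta$ be a dyadic rational. Assume that pseudorandom generators secure against polynomial-size circuits exist. Then there is a polynomial $S$ with the following property. Suppose that the publishers $M_m$ are randomized circuits of size polynomial in $m$, and that $\err(M_m,Q)\ge\beta$ for every $Q$ with uniform prior that a circuit of size $S(m)$ samples. Then $\dist(M_m,P)\ge\beta(\theta^2+(1-\theta)^2)-o(1)$.
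\end{Proposition}
\begin{proof}
Let $T_y$ be a linear-size circuit that maps $km$ uniform bits to $\bar P_y$, with $k$ constant. Let $G$ be a pseudorandom generator from $\lceil\sqrt m\,\rceil$ bits to $km$ bits. Given strings $r_0,r_1$, let $Q$ draw $Y$ and a seed $u$ uniformly, and set $X=T_Y(G(u)\oplus r_Y)$. Let $S(m)$ bound the size of this circuit.

Choose $r_0,r_1$ uniformly. For two fixed seeds, the resulting points of labels $0$ and $1$ have law $\bar P_0\otimes\bar P_1$. Apply Hoeffding's inequality and a union bound over the $4^{\lceil\sqrt m\,\rceil}$ pairs of seeds. For large $m$, some $r_0,r_1$ make $c(x_0,x_1)\ge\theta^2+(1-\theta)^2-m^{-1/5}$ for all pairs. By \eqref{eq:gluecost}, $\dist(M_m,Q)$ is at least $\beta$ times this quantity.

Now $\dist(M_m,\cdot)$ is the probability that $M_m$ changes a random bit of the table, and a polynomial-size circuit can test this event. Since $n$ is polynomial in $m$, a hybrid argument over the records gives $\dist(M_m,P)-\dist(M_m,Q)\to0$.
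\end{proof}

\section{Binary Gaussian Mixture Model}\label{sec:gaussian}
Let $X|Y=0\sim\mathcal N(-\mu,I_m)$ and $X|Y=1\sim\mathcal N(\mu,I_m)$, where $|\mu|^2/m\to\tau^2$ for some $\tau\ge0$. Let $d(\hat x,x)=|\hat x-x|^2/m$. The coupling $x_1=x_0+2\mu$ has cost $2|\mu|^2/m$ per unit mass. Projection onto $\mu$ shows that this is asymptotically optimal, so $D_\infty(P,\beta)\to2\beta\tau^2$.

\subsection{The Optimal Tradeoff}
\begin{Theorem}\label{thm:gaussian}
In the regime \eqref{eq:regime}, for $0<\beta<p_*$,
\begin{equation}\label{eq:gauss}
D_n(P,\beta)\to2\beta\tau^2+\beta\min\Big\{1-\sqrt{1-e^{-2\rho}},\ 2e^{-4\rho}\Big\}.
\end{equation}
The first term of the minimum is attained by pairing and the second by randomization. With a uniform prior, $\liminf D_n(P,\frac12)\ge\tau^2+\frac12\big(1-\sqrt{1-e^{-2\rho}}\big)$.
\end{Theorem}
The proof is in Appendix \ref{app:product}. The publisher needs only an upper bound on $\tau$, and not $\mu$ itself. Matching uses no model. For $\rho>0$, the remark after Theorem \ref{thm:achieve} applies with $\ln|\mathcal P|=O(m\ln(mn))$.

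\subsection{Illustration of Results}
Table \ref{tab:gauss} lists the two terms of the minimum. They are equal at $\rho^*=-\frac12\ln u^*\approx0.655$, where $u^*\approx0.2696$ is the root of $4u^3-4u+1$ in $(0,\frac12)$. Up to about $e^{0.655m}$ records, no sound learning procedure improves asymptotically on minimum-cost matching. Beyond that point a tested randomizer is strictly better. For $\rho>\rho^*$ and a uniform prior, the tradeoff is also discontinuous: exactly perfect privacy costs strictly more than the limit of \eqref{eq:gauss} as $\beta\uparrow\frac12$.

\begin{table}[ht]
\centering
\caption{Distortion in excess of $D_\infty$, divided by $\beta$, with $n=e^{\rho m}$ records}\label{tab:gauss}
\begin{tabular}{lccccccc}
\toprule
$\rho$ & 0 & 0.1 & 0.25 & 0.5 & $\rho^*$ & 1 & 1.5\\
\midrule
Pairing & 1 & 0.574 & 0.373 & 0.205 & 0.145 & 0.070 & 0.025\\
Randomization & 2 & 1.341 & 0.736 & 0.271 & 0.145 & 0.037 & 0.005\\
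\bottomrule
\end{tabular}
\end{table}

\section{Concluding Remarks}\label{sec:conclusion}
We have characterized the privacy-distortion tradeoff that $n$ records can guarantee against a MAP adversary who knows the distribution. Real partners are available up to likelihood ratio about $n$, and randomizers can be verified up to likelihood ratio about $n^2$. Nothing else helps. On a fixed small alphabet both limits soon become inactive, which is consistent with the experiments of \cite{gap}. In high dimensions they govern the tradeoff. A method that reports less distortion must rely on an assumption about the source or on a weaker adversary.

Our characterization concerns a binary label and $0$-$1$ loss. Larger private alphabets and other losses remain open. As in \cite{gap}, privacy is an average error probability, and the adversary has no side information about individuals. In particular, pairing does not protect a row whose partner's label is known. Finally, matching is efficient, but we make no claim about the time needed to find and test a good randomizer.

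\appendix
\section{Proof of Theorem \ref{thm:converse}}\label{app:converse}
Put $N=n^2/\eta$ and $b=6n^2/\eta^2$. In the \emph{ideal} experiment, $W^n$ is i.i.d.\ from $P$, the row $I$ is uniform and independent of the rest, and $Z=\hat X_I$. Let $\lambda$ be the law of $Z$, and let $K(\cdot|w)$ be the law of $Z$ given $W_I=w$.

Take a jointly measurable density of $K(\cdot|w)$ with respect to $K(\cdot|w)+b\lambda$. Let $F_w$ be the set where it exceeds $\frac12$. Then $K(\cdot|w)\ge b\lambda$ on $F_w$, and so for every $w$,
\begin{equation}\label{eq:F}
\lambda(F_w)\le1/b,\qquad K(\cdot|w)\le b\lambda\ \text{ outside }F_w .
\end{equation}

\noindent\textit{\textbf{Step 1: a random population.}}
Let $\mathcal J_0,\mathcal J_1$ be disjoint index sets with $|\mathcal J_y|=\lceil p_yN\rceil$. Their union $\mathcal J$ has at most $N+2\le3n^2/\eta$ elements. For $j\in\mathcal J_y$, draw $\xi_j\sim\bar P_y$ independently and put $L_j=(\xi_j,y)$. Give each $j\in\mathcal J_y$ probability $p_y/|\mathcal J_y|\le1/N$. Let $Q^L$ be the resulting law of $L_j$. It has the same prior as $P$.

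In the \emph{real} experiment, draw $L$, then i.i.d.\ indices $J_1,\dots,J_n$ and a uniform row $I$. Run $M$ on $W_i=L_{J_i}$ and put $Z=\hat X_I$. Write $\omega=(J_1,\dots,J_n,I)$. Call $J_1,\dots,J_n$ the indices \emph{used} by $\omega$, and call $J_I$ its \emph{target}. Let $G$ be the event that the used indices are distinct. Then $\Pr(G^c)\le n^2/(2N)=\eta/2$.

Given $\omega\in G$, the $X_i$ are independent with laws $\bar P_{Y_i}$, and the unused entries of $L$ are independent of $(W^n,Z)$. In particular,
\begin{equation}\label{eq:dom}
\text{the real law of $(W^n,I,Z)$, restricted to $G$, is at most the ideal law.}
\end{equation}
Let $E$ be the event that $G$ holds and $Z\in F_{L_j}$ for some unused $j$. By this independence, \eqref{eq:dom}, and \eqref{eq:F},
\[
\Pr(E)\le\sum_{y}|\mathcal J_y|\int\lambda(F_{(x,y)})\,\bar P_y(dx)\le\frac{|\mathcal J|}{b}\le\frac\eta2 .
\]

\noindent\textit{\textbf{Step 2: two executions with the same output.}}
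Let $\alpha_y=\Pr(Y_I=y\,|\,L,Z)$. For fixed $L$, an adversary may apply the MAP rule for $Y_I$ given $Z$ to every row. Soundness under $Q^L$ therefore gives $\E[\min\{\alpha_0,\alpha_1\}\,|\,L]\ge\beta$. Define a measure on $(L,z,\omega^0,\omega^1)$ by
\[
\mathbb M=\Pr(dL,dz)\,\min\{\alpha_0,\alpha_1\}\prod_{y=0}^1\Pr(d\omega^y\,|\,L,Z=z,Y_I=y).
\]
It has mass at least $\beta$. Its $(L,z,\omega^y)$-marginal is at most the real law of $(L,Z,\omega)$ restricted to $\{Y_I=y\}$.

Delete the outcomes in which $(L,z,\omega^y)$ lies in $G^c\cup E$ for some $y$. This removes mass at most $\sum_y\Pr(Y_I=y,\,G^c\cup E)\le\eta$. Let $j_y$ be the target of $\omega^y$, and write $w_y=(x_y,y)=L_{j_y}$. Split the remaining outcomes into two sets. The set $A$ contains those in which $\omega^1$ uses $j_0$ or $\omega^0$ uses $j_1$. The set $B$ contains the others. Then $\mathbb M(A)+\mathbb M(B)\ge\beta-\eta$. By \eqref{eq:dom},
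\begin{equation}\label{eq:dom2}
\text{the law of $(x_y,z)$ under $\mathbb M$ on $A\cup B$ is at most }P_y(dx)K(dz|x,y).
\end{equation}

\noindent\textit{\textbf{Step 3: $A$ is a pairing.}}
Let $\pi$ be the law of $(x_0,x_1)$ under $\mathbb M$ on $A$. If $\omega^1$ uses $j_0$, then $(w_0,w_1)=(W_i,W_I)$ for some $i\ne I$ in the table of $\omega^1$. By \eqref{eq:dom} and a union bound over $i$, this part of $\pi$ is at most $(n-1)P_0\otimes P_1$. The other case is symmetric. Hence $\pi\le2n\,P_0\otimes P_1$.

\medskip
\noindent\textit{\textbf{Step 4: $B$ is a randomizer.}}
On $B$, the index $j_y$ is unused by $\omega^{1-y}$, and that execution is in $G\setminus E$. Thus $z\notin F_{w_y}$ for both $y$. By \eqref{eq:dom2}, the law of $(x_y,z)$ on $B$ can be written as $P_y(dx)\gamma(dz|x,y)$ with
\[
\gamma(dz|w)\le\mathbf 1\{z\notin F_w\}\,K(dz|w)\le b\lambda(dz).
\]
Both $\nu_0$ and $\nu_1$ equal the law of $z$ on $B$. So $|\nu_0\wedge\nu_1|=\mathbb M(B)$.

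Finally, \eqref{eq:dom2} gives $\pi_y(dx)+|\gamma(\cdot|x,y)|P_y(dx)\le P_y(dx)$. Hence $(\gamma,\pi)$ is a plan of value at least $\beta-\eta$. Its cost is at most $\int_{A\cup B}[d(z,x_0)+d(z,x_1)]\,d\mathbb M$, which by \eqref{eq:dom2} is at most $\dist(M,P)$. \qed

\section{Proofs of Lemma \ref{lem:basic} and Theorem \ref{thm:achieve}}\label{app:achieve}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(a) Fix a row $i$ and a rule $h$. Condition on the other records, their randomness in Step 1, and the tie-breaking randomness. If row $i$ is randomized, these determine all other outputs. On that event, $(Y_i,\hat X_i)$ has the law $(\nu_y^Q)_{y=0,1}$ regardless of the conditioning. Hence
\[
\Pr\big(i\text{ is randomized},\ h(\hat X^n)\ne Y_i\big)\ge|\nu^Q_0\wedge\nu^Q_1|.
\]
Next consider the event that $i$ is paired with $j$. Exchanging rows $i$ and $j$ preserves the law of the experiment and this event. On the event, it leaves the release unchanged and flips $Y_i$. So $\Pr(i\text{ is paired},\ h(\hat X^n)\ne Y_i)=\frac12\Pr(i\text{ is paired})$. Averaging over $i$ gives $\err\ge|\nu^Q_0\wedge\nu^Q_1|+\E K/n$. Each $n_y$ is binomial, with mean $n(q_y-|\nu_y^Q|)$ and standard deviation at most $\sqrt n/2$. Therefore $\E K\ge n\min\{t,q_0-|\nu_0^Q|,q_1-|\nu_1^Q|\}-1-\sqrt n$, which proves (a).

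(b) The randomized rows contribute exactly the first term of the cost. It remains to bound the matching. Put $u_y(x)=1-|\gamma(\cdot|x,y)|$ and $P'_y=u_yP_y$. Let $\pi'$ be the restriction of $\pi$ to $\{u_0(x_0)\ge\eta,\ u_1(x_1)\ge\eta\}$. Since $\pi_y\le P'_y$, we have $|\pi'|\ge t-\eta$. The density $f=d\pi'/d(P_0'\otimes P_1')$ is at most $a/\eta^2\le\eta^2n$. Its integral in either variable is at most one almost everywhere.

For pool rows $i,j$ with labels $0,1$ respectively, set $w_{ij}=f(X_i,X_j)/n$. Set all other weights to zero. Let $\ell_i$ be the total weight at row $i$, and let $T=\sum w_{ij}$. Given record $i$ and whether it is in the pool, $\ell_i$ is a sum of independent terms in $[0,\eta^2]$, with mean at most one. Its conditional variance is at most $\eta^2$. Hence
\[
\E(\ell_i-1)_+\le\eta,\qquad \E\ell_i^2\le2 .
\]
We have $\E T=(n-1)|\pi'|\ge tn-\eta n-\frac12$. Since $T-\ell_i$ does not depend on row $i$, the Efron--Stein inequality gives $\operatorname{Var}T\le\sum_i\E\ell_i^2\le2n$.

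The weights $w'_{ij}=w_{ij}/\max\{1,\ell_i,\ell_j\}$ form a fractional matching of total weight $T'\ge T-\sum_i(\ell_i-1)_+$. Its expected cost is at most $n\int c\,d\pi$, and
\[
\E(K-T')_+\le\eta n+\tfrac12+\sqrt{2n}+\eta n\le2\eta n+2\sqrt n .
\]
If $T'>K$, scale it down to weight $K$. If $T'<K$, extend it to weight $K$ at extra cost at most $K-T'$. This is possible because the bipartite graph is complete, both sides have at least $K$ vertices, and $c\le1$. By integrality of minimum-cost flows, the best matching of size $K$ costs no more. This proves (b).

(c) Couple the two tables so that each record differs with probability $\frac12\|P-P'\|$. Use the same randomness where they agree. Deleting a record from the pool, or inserting one, raises the optimal matching cost by at most one, because the old matching can be repaired by adding at most one pair. A randomized record also costs at most one. So each replaced record raises the total distortion by at most two.
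\end{proof}

\begin{Lemma}\label{lem:test}
Let $\gamma(\cdot|w)\le b\lambda$ with $b\ge1$. Fix $P$ and $0<\eta\le1$. There is a test on $k=\lceil500\sqrt b/\eta^2\rceil$ records from $Q$ that, with probability at least $\frac34$ in each case, accepts if $Q=P$ and rejects if $\sum_y\|\nu_y^Q-\nu_y^P\|>\eta$.
\end{Lemma}
\begin{proof}
On $\{0,1\}\times\X$, let $\Lambda(y,dz)=\frac12\nu^P_y(dz)+\frac14\lambda(dz)$. It has mass at most one. For $w=(x,y)$, let $\varphi_w$ be the $\Lambda$-density of $\delta_y\otimes\gamma(\cdot|w)$. Then $0\le\varphi_w\le4b$ and $\int\varphi_w\,d\Lambda\le1$. So in $L^2(\Lambda)$ we have $0\le\langle\varphi_w,\varphi_{w'}\rangle\le4b$.

Put $r_Q=\E_Q\varphi_W$, $\Delta=r_Q-r_P$, and $\delta=\|\Delta\|_2$. Since $r_P\le2$, we have $\|r_Q\|_2\le2+\delta$. By Cauchy--Schwarz, $\delta\ge\sum_y\|\nu_y^Q-\nu_y^P\|$. The test accepts when
\[
U=\frac1{k(k-1)}\sum_{i\ne j}\langle\varphi_{W_i}-r_P,\ \varphi_{W_j}-r_P\rangle\le\frac{\eta^2}{2}.
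\]
Let $\Sigma$ be the covariance operator of $\varphi_W$ under $Q$. It is dominated by the second moment operator. Hence, for independent $W,W'\sim Q$,
\[
\|\Sigma\|_{\mathrm{HS}}^2\le\E\langle\varphi_W,\varphi_{W'}\rangle^2\le4b\,\|r_Q\|_2^2\le4b(2+\delta)^2 .
\]
Put $\psi=2\sqrt b/k\le\eta^2/250$. Expanding $U$ around $r_Q$ gives $\E U=\delta^2$ and
\[
\operatorname{Var}U=\frac{4\langle\Delta,\Sigma\Delta\rangle}{k}+\frac{2\|\Sigma\|^2_{\mathrm{HS}}}{k(k-1)}\le4\psi\delta^2(2+\delta)+4\psi^2(2+\delta)^2 .
\]
Now apply Chebyshev's inequality. If $\delta=0$, the test rejects with probability at most $64\psi^2/\eta^4<\frac14$. If $\delta\ge\eta$, then $(2+\delta)/\delta^2\le3/\eta^2$, and the test accepts with probability at most $4\operatorname{Var}U/\delta^4\le48\psi/\eta^2+144\psi^2/\eta^4<\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:achieve}]
Discard the members of $\mathcal P$ with $\Gamma_P(\beta;a,b)=\infty$. For each other member, fix an $(a,b)$-plan of value at least $\beta$ and cost at most $\Gamma_P(\beta;a,b)+\eta$.

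Use the first $\lceil\eta n\rceil$ records for training, and publish them unchanged. Since $b\ge1$, we have $\eta n\ge5000s/\eta^2$. The number $n'$ of other records satisfies $n'\ge(1-2\eta)n\ge n/2$ and $2/\sqrt{n'}\le\eta$.

As in Scheff\'e selection \cite{dl}, let $\mathcal S$ consist of the event $\{Y=0\}$ and, for each pair $P\ne P'$ in $\mathcal P$, a set $S$ with $P(S)-P'(S)=\frac12\|P-P'\|$. \emph{Accept} a candidate $P'$ if both of the following hold.
\begin{enumerate}
\item[(i)] Every $S\in\mathcal S$ has training frequency within $\eta$ of $P'(S)$.
\item[(ii)] The test of Lemma \ref{lem:test}, for $P'$ and its randomizer, accepts on a majority of $\lceil8s\rceil$ disjoint blocks of training records.
\end{enumerate}
The blocks need at most $9s\cdot501\sqrt b/\eta^2\le\eta n$ records. Take the cheapest plan $(\gamma,\pi)$ of an accepted candidate $P'$, and run $M_{\gamma,|\pi|}$ on the other $n'$ records. If no candidate is accepted, run $M_{0,\beta}$.

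Let $Q$ be the true source. By Hoeffding's inequality, each majority errs, in the two cases of Lemma \ref{lem:test}, with probability at most $e^{-s}=\eta/(2|\mathcal P|)$. The probability that some $S\in\mathcal S$ has frequency more than $\eta$ from $Q(S)$ is at most $2|\mathcal P|^2e^{-2\eta^3n}\le\eta/2$. Call the training set \emph{good} if none of these failures occurs. It is good with probability at least $1-\eta$.

\textit{Privacy.} Reveal the training set to the adversary, and suppose it is good. If $P'$ is selected, then $\sum_y\|\nu_y^Q-\nu_y^{P'}\|\le\eta$ and $|q_y-p'_y|\le2\eta$. Therefore
\[
|\nu_0^Q\wedge\nu_1^Q|\ge|\nu_0^{P'}\wedge\nu_1^{P'}|-\eta,\qquad q_y-|\nu_y^Q|\ge p'_y-|\nu_y^{P'}|-3\eta\ge|\pi|-3\eta .
\]
By Lemma \ref{lem:basic}(a), the average error on the $n'$ rows is at least $\beta-5\eta$. If nothing is selected, it is at least $\min\{\beta,q_*\}-\eta$. Hence
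\[
\err(M,Q)\ge(1-2\eta)(1-\eta)\big(\min\{\beta,q_*\}-5\eta\big)_+\ge\min\{\beta,q_*\}-7\eta .
\]

\textit{Distortion.} Let $Q=P$ be one of the candidates. On a good training set, $P$ is accepted. So the selected plan costs at most $\Gamma_P(\beta;a,b)+\eta$, and its source satisfies $\|P-P'\|\le4\eta$ by (i). Lemma \ref{lem:basic}(b) for $P'$, followed by (c), bounds the distortion by $\Gamma_P(\beta;a,b)+8\eta$. Bad training sets add at most $\eta$.
\end{proof}

\section{Proof of Theorem \ref{thm:perfect}}\label{app:perfect}
\textit{Lower bound.} We use the polarization argument behind the completeness of order statistics \cite{halmos}. Let $M$ be $\frac12$-sound. Then $\hat X_I$ is independent of $Y_I$ under every $Q$ with uniform prior. For $u_0,u_1\in\X^n$, draw uniform labels and form the table $W_i=(u_{Y_i,i},Y_i)$. For a measurable $S\subseteq\X$, put $f(u_0,u_1)=\E[(2Y_I-1)\mathbf 1\{\hat X_I\in S\}]$. Then $\int f\,d\bar Q_0^{\otimes n}d\bar Q_1^{\otimes n}=0$ for all $\bar Q_0,\bar Q_1$.

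Fix lists $\xi_0,\xi_1\in\X^n$ and take $\bar Q_y=\sum_jt_{y,j}\delta_{\xi_{y,j}}$. The integral is a polynomial in $t$, homogeneous of degree $n$ in each of the vectors $t_0$ and $t_1$. It vanishes on the product of the two simplices, and hence identically. The coefficient of $\prod_{y,j}t_{y,j}$ is the sum of $f$ over all permutations of the two lists. So this sum is zero for every $S$.

Thus, if $u_0,u_1$ are independent uniform permutations of the lists, $\hat X_I$ is still independent of $Y_I$. In that experiment, $X_I$ given $Y_I=y$ is uniform on $\xi_y$. The measure \eqref{eq:glue} then has mass $\frac12$ and couples the two lists. By \eqref{eq:gluecost} and Birkhoff's theorem, the distortion is at least $\frac1{2n}\min_\sigma\sum_ic(\xi_{0,i},\xi_{1,\sigma(i)})$.

Now draw the lists from $\bar P_0^{\otimes n}\otimes\bar P_1^{\otimes n}$. The table becomes i.i.d.\ from $P$, so $\dist(M,P)\ge\frac12\Psi_n(P)$. A uniformly chosen pair of the optimal matching has marginals $\bar P_y$ and law at most $n\bar P_0\otimes\bar P_1=4nP_0\otimes P_1$. Half of this law is a $(2n,0)$-plan of value $\frac12$ and cost $\frac12\Psi_n(P)$.

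\medskip
\noindent\textit{Upper bound.} Let $n_y$ count the rows with label $y$, and put $K=\min\{n_0,n_1\}$. Select $K$ rows of each label uniformly at random. Match them at minimum cost, breaking ties uniformly, and publish the midpoints. Publish a fixed symbol in the other rows.

A paired row is guessed wrongly with probability $\frac12$, by the exchange in the proof of Lemma \ref{lem:basic}(a). The unselected rows share one label. Given the selected rows and their records, this label is uniform, since the two possible label vectors give the selection the same probability. So the publisher is $\frac12$-sound. Its distortion is at most $\E[K\Psi_K]/n+\E|n_0-n_1|/n$.

The sequence $\Psi_k$ is nonincreasing. Indeed, delete the $j$th point from two lists of length $k+1$ and average the optimal matchings over $j$. The result is a coupling of the full lists. Also $\E|n_0-n_1|\le\sqrt n$, so $\Pr(K<n/4)\le2/\sqrt n$. Since $K\Psi_K/n\le\frac14$ on that event, the bound follows. \qed

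\section{Proofs of Theorems \ref{thm:binary} and \ref{thm:gaussian}}\label{app:product}

\noindent\textit{\textbf{Lower bounds.}}
Fix small $\eta,\zeta>0$. Take a $\beta$-sound publisher, its plan $(\gamma,\pi)$ from Theorem \ref{thm:converse}, and the measure $\kappa$ of \eqref{eq:glue}. Then $|\pi|+|\kappa|\ge\beta-\eta$, and the distortion is at least
\[
\int c\,d\pi+\int[d(z,x_0)+d(z,x_1)]\,d\kappa .
\]
In each model we give a statistic $\iota$ such that, for each fixed $r>0$,
\begin{equation}\label{eq:tail}
\sup_z\bar P_y\{x:\iota(x,z)\ge r\}\le e^{-mr+o(m)}.
\end{equation}
We have $\pi\le2nP_0\otimes P_1$, and the $(x_y,z)$-marginal of $\kappa$ is at most $(6n^2/\eta^2)P_y\otimes\lambda$. So outside sets of mass $o(1)$,
\begin{equation}\label{eq:typ}
\iota(x_0,x_1)\le\rho+\zeta\ \text{ under }\pi,\qquad \iota(x_0,z),\ \iota(x_1,z)\le2\rho+\zeta\ \text{ under }\kappa .
\end{equation}
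The $x_y$-marginals of $\pi$ and $\kappa$ are at most $P_y$. We may therefore also restrict $x_y$ to any set of $\bar P_y$-probability $1-o(1)$.

\textit{Finite alphabets.} Let $\iota$ be the mutual information of the joint type. Given $z$, a conditional type with mutual information at least $r$ has probability at most $e^{-mr}$, and there are at most $(m+1)^{|\mathcal A|^2}$ types \cite{ck}. This is \eqref{eq:tail}. Restrict $x_y$ to have type within $\zeta$ of $R_y$. By \eqref{eq:typ}, the joint type of a pair and its midpoint satisfies the constraints of $\Cp(\rho)$ up to $\zeta$. Under $\kappa$, the joint type of $(x_0,x_1,z)$ satisfies those of $\Cr(2\rho)$ up to $\zeta$. By compactness, the relaxed minima tend to $\Cp(\rho)$ and $\Cr(2\rho)$ as $\zeta\to0$. These are thus lower bounds on the cost per unit mass of $\pi$ and of $\kappa$. Letting $\eta\to0$ gives the lower bound in Theorem \ref{thm:binary}.

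\textit{Gaussian mixture.} Write $x=(x',x'')\in\mathbb R\times\mathbb R^{m-1}$, with the first axis along $\mu$ (any axis if $\mu=0$). Put $\iota(x,z)=-\ln\sin\angle(x'',z'')$, and $\iota=0$ if $z''=0$. The squared sine has law $\mathrm{Beta}(\frac{m-2}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{m-2}2,1)$. So the probability in \eqref{eq:tail} is at most $e^{-(m-2)r}$.

Restrict to $x_y'=((2y-1)\tau+o(1))\sqrt m$ and $|x_y''|^2=(1+o(1))m$. By \eqref{eq:typ}, under $\pi$,
\[
c(x_0,x_1)=\frac{|x_0-x_1|^2}{2m}\ge2\tau^2+1-\sqrt{1-e^{-2(\rho+\zeta)}}-o(1).
\]
Under $\kappa$, use $\sum_y(z'-x'_y)^2\ge\frac12(x_0'-x_1')^2$ and $|z''-x_y''|\ge|x_y''|\sin\angle(x_y'',z'')$ to get
\[
d(z,x_0)+d(z,x_1)\ge2\tau^2+2e^{-2(2\rho+\zeta)}-o(1).
\]
Letting $\zeta,\eta\to0$ gives the lower bound in \eqref{eq:gauss}. The bound at $\beta=\frac12$ follows from Theorem \ref{thm:perfect} and the estimate for $\pi$ alone.

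\medskip
\noindent\textit{\textbf{Upper bounds.}}
Fix $\beta<\beta'<p_*$ and $\eta<(\beta'-\beta)/7$. Let $a,b$ be as in Theorem \ref{thm:achieve} with $|\mathcal P|=1$. Then $a,b\to\infty$, $(\ln a)/m\to\rho$, and $(\ln b)/m\to2\rho$. Take a one-letter law of $(U_0,U_1,V)$, and let $(X_0,X_1,Z)$ consist of $m$ independent copies. We build two plans.
\begin{itemize}
\item Suppose $I(U_0;U_1)$ is zero or less than $\rho$. Let $\gamma=0$. Let $\pi$ be $\beta'$ times the law of $(X_0,X_1)$, restricted to the set where that law has density at most $ap_0p_1$ with respect to $\bar P_0\otimes\bar P_1$. By the law of large numbers, $|\pi|\to\beta'$.
\item Suppose each $I(U_y;V)$ is zero or less than $2\rho$. Let $\pi=0$, and let $\lambda$ be the law of $Z$. Let $\gamma(\cdot|x,y)$ be $\beta'/p_y$ times the law of $Z$ given $X_y=x$, restricted to the set where that law has $\lambda$-density at most $b$. Then $\nu_y\le\beta'\lambda$ and $|\nu_y|\to\beta'$. Hence $|\nu_0\wedge\nu_1|\to\beta'$.
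\end{itemize}
Each is an $(a,b)$-plan of cost at most $\beta'\,\E[d(Z,X_0)+d(Z,X_1)]$, and its value eventually exceeds $\beta+7\eta$. For $d\le1$, Theorem \ref{thm:achieve} turns it into a $\beta$-sound publisher with extra distortion at most $9\eta$.

\textit{Finite alphabets.} Mix an optimizer of $\Cp(\rho)$ or $\Cr(2\rho)$ with a small amount of the product of its marginals. The marginals are unchanged. By convexity of relative entropy, each positive mutual information strictly decreases. So the construction applies at a cost arbitrarily close to the optimum. Letting $\beta'\downarrow\beta$ proves Theorem \ref{thm:binary}.

\textit{Gaussian mixture.} Use standard Gaussian $U_y$, and add the mean $(2y-1)\mu$ to $X_y$. This does not affect the likelihood ratios. For pairing, give $U_0,U_1$ correlation $\sqrt{1-e^{-2r}}$ and put $V=(U_0+U_1)/2$. Then $I(U_0;U_1)=r$, and the cost per unit mass tends to $2\tau^2+1-\sqrt{1-e^{-2r}}$. For randomization, take $V\sim\mathcal N(0,1-e^{-2r})$ and $U_y=V+N_y$ with independent $N_y\sim\mathcal N(0,e^{-2r})$. Then $I(U_y;V)=r$, and the cost per unit mass tends to $2\tau^2+2e^{-2r}$. Let $r$ increase to $\rho$ and to $2\rho$ respectively, with $r=0$ if $\rho=0$.

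It remains to handle the unbounded distortion. Let $\Pi$ be the projection onto the ball of radius $(\tau+2)\sqrt m$ about the origin. Push $P$, $\pi$, and $\lambda$ forward by $\Pi$. Replace $\gamma$ by the kernel from $(\Pi X,Y)$ to $\Pi Z$ that it induces. The constraints of Definition \ref{def:plan} are preserved and the value does not decrease. The cost does not increase, because $\Pi$ is $1$-Lipschitz.

On the ball, $d\le4(\tau+2)^2$, so Theorem \ref{thm:achieve} applies after rescaling. Run the resulting publisher on the projected records. It is sound for every source on $\mathbb R^m\times\{0,1\}$ with the given prior, since projection does not alter the labels. Finally, $\E|X-\Pi X|^2/m\to0$, so the projection changes the distortion by $o(1)$. Letting $\beta'\downarrow\beta$ proves Theorem \ref{thm:gaussian}. \qed

\end{document}
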